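\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\Wb}{\bar{\boldsymbol{W}}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}

\begin{document}

\title{Linear Convergence of Event-Triggered ConFederated Learning: A Short Proof}
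\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confederated learning (CFL) trains a model over a network of edge
servers, each of which serves its own users. The CFL-SAGA algorithm of
Wang, Fang, Li and Eldar saves uplink communication by keeping a user
silent unless its stochastic gradient has changed enough. The
aggregated gradient is then biased, and the known proof of linear
convergence uses nine lemmas and the spectral radius of a $4\times4$
matrix. In this work, we give a short and self-contained proof under
the same assumptions. Its main observation is that the mixing step
absorbs the bias: after one square is completed, the consensus error
disappears and the stacked iterate obeys an inequality of the type used
for stochastic gradient descent. We conclude that the original error
vector contracts in an explicit norm at every iteration, with a better
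factor and on an explicit range of stepsizes. The original theorem is
printed as an entrywise inequality, and a two-server example shows that
it cannot be read literally.
\end{abstract}

\section{Introduction}
\label{sec-1}
Federated learning allows many users to train a common model while
their data stay on their own devices. Since one server can handle only
so many users, \emph{Confederated Learning} (CFL) \cite{WangFang23}
divides them among several servers that cooperate over a graph. The
main communication cost of such a system comes from user uploads.

To lower this cost, Wang, Fang, Li and Eldar \cite{WangFang24}
introduced the CFL-SAGA algorithm. It combines gradient tracking (GT)
\cite{LorenzoScutari16,QuLi18,NedicOlshevsky17} among the servers, the
SAGA estimator \cite{DefazioBach14} at the users, and a
conditionally-triggered user selection (CTUS) rule related to lazy
aggregation \cite{ChenGiannakis18}. Their main theorem asserts linear
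convergence for all sufficiently small stepsizes. Its proof follows
the method used for GT in \cite{QuLi18} and for GT-SAGA in
\cite{XinKhan20}. The mean-square error of the aggregated gradient is
bounded first. Four coupled recursions are then derived, for the
consensus error, the error of the network average, the SAGA tables and
the trackers. Finally, a positive vector is constructed to bound the
spectral radius of the coefficient matrix. To our knowledge, this is
the only earlier proof for CFL-SAGA.

Other techniques are available for related algorithms. GT has been
analyzed by the small gain theorem \cite{NedicOlshevsky17}, and its
variance-reduced variants by a Lyapunov function with several error
terms \cite{HuangSun22}. For stochastic GT with unbiased gradients, the
analyses in \cite{KoloskovaLin21,Alghunaim26} couple a recursion for
the network average with one for the disagreement. In the centralized
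setting, SAGA has short proofs in expectation
\cite{DefazioBach14,GorbunovHanzely20} and with high probability
\cite{ZhuHeath26}. These works do not treat the CTUS rule, whose bias
depends on the samples just drawn.

In this paper, we prove the convergence of CFL-SAGA without a separate
recursion for either the consensus error or the network average. We
expand the squared distance between the stacked iterate and the
solution. Mixing decreases it by a multiple of the squared consensus
error. Every harmful term of first order in the stepsize, the CTUS bias
included, is linear in the consensus error. Completing the square thus
leaves only a second-order remainder, for which a crude Lipschitz bound
is enough. No variance is computed, no coefficient matrix is formed,
and no external lemma is invoked.

Several ingredients come from earlier work. The use of a disagreement
term to carry strong convexity from the average objective to the
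stacked variable goes back to the analysis of EXTRA \cite{ShiLing15}.
Centering the gradients at the solution and the recursion for the SAGA
table are standard \cite{DefazioBach14,GorbunovHanzely20}. The tracker
is treated as a stable system driven by the other errors in
\cite{NedicOlshevsky17}, and weighted maximum norms are used in
\cite{XinKhan20}. Our bound on the withheld uploads is read off the
triggering condition, as in \cite{WangFang24}. The contribution here is
the descent inequality of Lemma \ref{lemma-1} and the short argument
that it makes possible.

The presentation proceeds as follows. Section \ref{sec-2} states the
problem and the assumptions, and Section \ref{sec-3} recalls the
algorithm. The convergence theorem is stated in Section \ref{sec-4} and
proved in Section \ref{sec-5} from three inequalities established in
the appendices. Section \ref{sec-6} discusses the proof, and Section
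\ref{sec-7} concludes the paper.

\section{Problem Formulation}
\label{sec-2}
\subsection{CFL Framework}
There are $N$ servers on a connected undirected graph. Server $i$ has
$P_i$ users, and its $j$th user $u_{ij}$ holds $S_{ij}$ loss functions
$f_{ij,t}$. The goal is to solve
\begin{align}
\min_{\bx\in\mathbb{R}^d}\ \textstyle
f(\bx)\triangleq\frac1N\sum_{i=1}^N f_i(\bx),
\label{problem}
\end{align}
where $f_i\triangleq\sum_{j=1}^{P_i}f_{ij}$ and
$f_{ij}\triangleq\sum_{t=1}^{S_{ij}}f_{ij,t}$. We write
$P\triangleq\max_iP_i$ and $S\triangleq\max_{i,j}S_{ij}$.

\subsection{Function and Server-Network Assumptions}
\label{sec-assumption}
The assumptions are those of \cite{WangFang24}. The gradients of $f$,
$f_i$, $f_{ij}$ and $f_{ij,t}$ are $L$-Lipschitz continuous, and $f$ is
$\mu$-strongly convex. The local functions may be nonconvex. In
particular, $0<\mu\leq L$, and the solution $\bx^*$ of (\ref{problem})
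satisfies $\nabla f(\bx^*)=\boldsymbol{0}$ and
\begin{align}
(\bx-\bx^*)^T\nabla f(\bx)\geq\mu\|\bx-\bx^*\|_2^2,\quad\forall\bx.
\label{strong}
\end{align}
The mixing matrix $\bW=[w_{ii'}]$ of the graph is symmetric, primitive
and doubly stochastic, so that
$\sigma\triangleq\|\bW-\frac1N\one_N\one_N^T\|_2<1$.

\section{Overview of CFL-SAGA}
\label{sec-3}
CFL-SAGA is restated in Algorithm \ref{alg-1}. Server $i$ keeps a model
$\bx_i$ and a tracker $\by_i$, while user $u_{ij}$ keeps a table of
past models $\bphi_{ij,t}$. The set $\mathcal{N}_i^{k+1}$ consists of
the users that stay silent. By (\ref{aggregate}), each of them
contributes its stale gradient $\bg_{ij}^k$ instead of
$\bg_{ij}^{k+1}$. We allow any deterministic initial values with
$\by_i^0=\bg_i^0$, which includes the zero initialization of
\cite{WangFang24}.

\begin{algorithm}
\caption{CFL-SAGA \cite{WangFang24}}
\label{alg-1}
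\begin{algorithmic}
\STATE \textbf{Input}: stepsize $\alpha>0$, triggering parameter
$\rho\geq0$, and initial values $\bx_i^0$, $\bphi_{ij,t}^0$,
$\bg_{ij}^0$, $\by_i^0=\bg_i^0$.
\STATE \textbf{For} $k=0,1,\ldots$ and all $i,j$ \textbf{do}
\STATE \textbf{1.} Server $i$ sets
$\bx_i^{k+1}=\sum_{i'}w_{ii'}\bx_{i'}^k-\alpha\by_i^k$.
\STATE \textbf{2.} User $u_{ij}$ draws $t=t_{ij}^{k+1}$ uniformly from
$\{1,\ldots,S_{ij}\}$, independently of the past, and forms
\begin{align}
\bg_{ij}^{k+1}={}&S_{ij}\big(\nabla f_{ij,t}(\bx_i^{k+1})
-\nabla f_{ij,t}(\bphi_{ij,t}^k)\big)\nonumber\\
&\textstyle+\sum_{s=1}^{S_{ij}}\nabla f_{ij,s}(\bphi_{ij,s}^k).
\label{saga}
\end{align}
It sets $\bphi_{ij,t}^{k+1}=\bx_i^{k+1}$ and keeps its other entries.
\STATE \textbf{3.} User $u_{ij}$ uploads
$\bDelta_{ij}^{k+1}=\bg_{ij}^{k+1}-\bg_{ij}^k$ unless
\begin{align}
\textstyle\|\bDelta_{ij}^{k+1}\|_2^2\leq
\rho\|\sum_{i'}w_{ii'}\bx_{i'}^{k+1}-\bx_i^{k+1}\|_2^2.
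\label{silent}
\end{align}
Let $\mathcal{N}_i^{k+1}$ be the set of $j$ for which (\ref{silent})
holds.
\STATE \textbf{4.} Server $i$ sets
\begin{align}
\textstyle\bg_i^{k+1}=\sum_{j=1}^{P_i}\bg_{ij}^{k+1}
-\sum_{j\in\mathcal{N}_i^{k+1}}\bDelta_{ij}^{k+1}.
\label{aggregate}
\end{align}
\STATE \textbf{5.} Server $i$ sets
$\by_i^{k+1}=\sum_{i'}w_{ii'}\by_{i'}^k+\bg_i^{k+1}-\bg_i^k$.
\STATE \textbf{End For}
\end{algorithmic}
\end{algorithm}

Let $\bx^k$, $\by^k$ and $\bg^k$ stack the corresponding server
variables, and let $\Wb\triangleq\bW\otimes\bI_d$. Steps 1 and 5 become
\begin{align}
\bx^{k+1}&=\Wb\bx^k-\alpha\by^k,\label{update-x}\\
\by^{k+1}&=\Wb\by^k+\bg^{k+1}-\bg^k.\label{update-y}
\end{align}

\section{Convergence Results}
\label{sec-4}
We begin with the error measure of \cite{WangFang24}. Let
$\bJ\triangleq\frac1N\one_N\one_N^T\otimes\bI_d$ be the averaging
projection, write $\bv_\perp\triangleq\bv-\bJ\bv$, and let
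$\bar{\bx}^k\triangleq\frac1N\sum_i\bx_i^k$. For $k\geq1$, define
\begin{align}
\bpsi^k\triangleq\big[\E\{X^k\};\E\{\bar X^k\};\E\{D^{k-1}\};\E\{Y^k\}\big],
\end{align}
where $X^k\triangleq\|\bx_\perp^k\|_2^2$,
$\bar X^k\triangleq\|\bar{\bx}^k-\bx^*\|_2^2$,
$Y^k\triangleq\|\by_\perp^k\|_2^2$ and
$D^k\triangleq\sum_{i,j,t}\|\bphi_{ij,t}^k-\bx^*\|_2^2$. With the
constants
\begin{align}
K\triangleq P\big(3LS^{3/2}+2\sqrt\rho\big),\qquad
M\triangleq\frac{4K}{1-\sigma},
\label{constants}
\end{align}
we equip $\mathbb{R}^4$ with the norm
\begin{align}
\|\bu\|_*\triangleq\max\Big\{|u_1|+N|u_2|,\ \frac{|u_3|}{2PS},\
\frac{|u_4|}{M^2}\Big\},
\label{norm}
\end{align}
which depends on neither $\alpha$ nor $k$.

\begin{theorem}
\label{theorem-1}
Under the assumptions of Section \ref{sec-assumption}, run Algorithm
\ref{alg-1} with any $\rho\geq0$ and
\begin{align}
0<\alpha\leq\alpha_0\triangleq\frac{\mu(1-\sigma)^3}{36K^2}.
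\label{stepsize}
\end{align}
Let $q\triangleq1-2\mu\alpha+\mu\alpha^2/\alpha_0$, so that
$q\leq1-\mu\alpha$. Then
\begin{align}
\|\bpsi^{k+1}\|_*\leq q\,\|\bpsi^k\|_*,\quad\forall k\geq1.
\label{contraction}
\end{align}
Consequently, the following bound holds entrywise:
\begin{align}
\bpsi^k\leq q^{k-1}\|\bpsi^1\|_*\cdot\big[1;\ 1/N;\ 2PS;\ M^2\big].
\label{entrywise}
\end{align}
\end{theorem}

Theorem \ref{theorem-1} shows that all four errors vanish linearly,
whatever the triggering parameter. The factor claimed in
\cite[Theorem 1]{WangFang24}, for sufficiently small $\alpha$, is
\begin{align}
\gamma=1-\frac{\mu\alpha}{4}+\frac{2c_2\alpha^2}{N},\quad
c_2=8L^2(1+PS^2)N.
\end{align}
Since $q\leq1-\mu\alpha<\gamma$, both (\ref{contraction}) and
(\ref{entrywise}) also hold with $\gamma$ in place of $q$.

The form of the conclusion needs a comment. In \cite{WangFang24} it is
printed as $\bpsi^{k+1}\leq\gamma\bpsi^k$, without a norm. Read
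entrywise, this is false for every stepsize. Take $N=2$, $d=P=S=1$,
$f_1(x)=\frac12(x-1)^2$, $f_2(x)=\frac12(x+1)^2$, and zero initial
values. Then $\bx^1=\boldsymbol{0}$, both users upload, and
$\by^1=[-1;1]$. Hence $\bx^2=[\alpha;-\alpha]$, so the consensus error
rises from $0$ to $2\alpha^2$.

The argument of \cite{WangFang24} produces a nonnegative matrix $\bT$
with $\bpsi^{k+1}\leq\bT\bpsi^k$ and one positive vector $\bv$ with
$\bT\bv\leq\gamma\bv$. Its last step uses
$\bT\bpsi^k\leq\gamma\bpsi^k$, which does not follow. What does follow
is contraction by $\gamma$ in the weighted norm $\max_i|u_i|/v_i$, and
hence $\bpsi^k=O(\gamma^k)$. Theorem \ref{theorem-1} provides both a
one-step contraction in a weighted norm and this decay, with the
smaller factor $q$.

\section{Proof of Theorem \ref{theorem-1}}
\label{sec-5}
For random vectors we use the inner product
$\langle\bu,\bv\rangle\triangleq\E\{\bu^T\bv\}$ and its norm
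$\|\bu\|\triangleq(\E\{\|\bu\|_2^2\})^{1/2}$. Each iterate takes
finitely many values, so all these quantities are finite. Let
$\tilde{\bx}^*\triangleq\one_N\otimes\bx^*$ and
$\nabla F(\bx)\triangleq[\nabla f_1(\bx_1);\cdots;\nabla f_N(\bx_N)]$,
and define
\begin{align}
&\bz^k\triangleq\bx^k-\tilde{\bx}^*,\qquad
\bh^k\triangleq\bg^k-\nabla F(\tilde{\bx}^*),\nonumber\\
&\delta_k\triangleq\big(\E\{D^{k-1}\}/(2PS)\big)^{1/2}.\nonumber
\end{align}
Because $\|\bz^k\|^2=\E\{X^k+N\bar X^k\}$, we have
\begin{align}
\|\bpsi^k\|_*^{1/2}=\max\big\{\|\bz^k\|,\ \delta_k,\
\|\by_\perp^k\|/M\big\}.
\label{max}
\end{align}
Lemmas \ref{lemma-1}--\ref{lemma-3} in the appendices give, for all
$k\geq1$,
\begin{subequations}
\label{three}
\begin{align}
\|\bz^{k+1}\|^2&\leq(1-2\mu\alpha)\|\bz^k\|^2\nonumber\\
&\qquad\textstyle+\frac{\alpha^2}{1-\sigma^2}
\big(K\|\bz^k\|+\|\by^k\|\big)^2,\label{first}\\
\delta_{k+1}^2&\textstyle\leq(1-\frac1S)\delta_k^2
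+\frac1{2S}\|\bz^k\|^2,\label{second}\\
\|\bh^k\|&\leq K\max\{\|\bz^k\|,\delta_k\}.\label{third}
\end{align}
\end{subequations}
Also, (\ref{stepsize}) and $K\geq3\mu S$ imply
$2\mu\alpha\leq\frac{1-\sigma}{2S}$, and so
\begin{align}
\textstyle\max\{1-\frac1{2S},\frac{1+\sigma}2\}\leq1-2\mu\alpha\leq q<1.
\label{slack}
\end{align}
Fix $k\geq1$ and let $R\triangleq\|\bpsi^k\|_*^{1/2}$. We show that
each of the three terms in (\ref{max}) is at most $\sqrt q\,R$ at time
$k+1$.

\subsection{Bounding the Iterates and the Tables}
The trackers satisfy $\bJ\by^k=\bJ\bh^k$; see (\ref{track}). Hence
(\ref{third}) gives $\|\by^k\|\leq\|\bh^k\|+\|\by_\perp^k\|\leq(K+M)R$.
Since $2K+M\leq\frac{6K}{1-\sigma}$, we obtain from (\ref{first}),
(\ref{second}) and (\ref{slack}) that
\begin{align}
\|\bz^{k+1}\|^2&\textstyle\leq\big(1-2\mu\alpha
+\frac{36K^2\alpha^2}{(1-\sigma)^3}\big)R^2=qR^2,\label{step-z}\\
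\delta_{k+1}^2&\textstyle\leq(1-\frac1{2S})R^2\leq qR^2.\label{step-d}
\end{align}

\subsection{Bounding the Trackers}
By (\ref{step-z}) and (\ref{step-d}), inequality (\ref{third}) at time
$k+1$ yields $\|\bh^{k+1}\|\leq KR$. Therefore
\begin{align}
\|\by_\perp^{k+1}\|&\overset{(a)}{\leq}\sigma\|\by_\perp^k\|
+\|\bh^{k+1}\|+\|\bh^k\|\nonumber\\
&\textstyle\leq(\sigma M+2K)R=\frac{1+\sigma}2MR
\overset{(b)}{\leq}\sqrt q\,MR,
\end{align}
where $(a)$ uses (\ref{update-y}), (\ref{mix}) and
$\bg^{k+1}-\bg^k=\bh^{k+1}-\bh^k$, and $(b)$ uses (\ref{slack}). This
proves (\ref{contraction}). Iterating it and recalling (\ref{norm})
gives (\ref{entrywise}). \hfill$\square$

\section{Discussions}
\label{sec-6}
\subsection{Comparison with the Original Proof}
The savings come from (\ref{first}). It replaces the two recursions
for $X^k$ and $\bar X^k$, and the tables and trackers affect it only at
order $\alpha^2$. It is therefore enough to know that $\|\bh^k\|$ is at
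most a constant times $R$. This follows from Lipschitz continuity on
each sample path, so the variance decompositions of \cite{WangFang24}
are not needed. In particular, it does not matter that the set
$\mathcal{N}_i^k$ depends on the sampled indices.

The weights in (\ref{norm}) require no search. The number $2PS$ is
twice the steady-state gain of the table recursion, and $M$ is twice
that of the tracker recursion. Moreover, since the trackers are treated
last, the new gradient is already bounded when it is needed. It never
has to be expanded in terms of the previous errors, which is the step
that produces the longest entries of $\bT$ in \cite{WangFang24}.

\subsection{Scope of the Result}
The CTUS rule enters only through (\ref{silent}) and (\ref{aggregate}).
Theorem \ref{theorem-1} thus holds with the same proof if
$\bDelta_{ij}^{k+1}$ is measured from the last gradient that the user
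actually reported. This variant is natural, since the server does not
know $\bg_{ij}^k$ when the user was silent at time $k$.

The first-order term of $q$ cannot be improved. For $N=P=S=d=1$ and
$f(x)=\frac\mu2(x-1)^2$, the algorithm is gradient descent and
$\bar X^{k+1}=(1-\mu\alpha)^2\bar X^k$ for $k\geq1$. We have not
optimized $\alpha_0$, for which \cite{WangFang24} states no explicit
counterpart. It scales as $(1-\sigma)^3$, whereas GT-SAGA without
triggering is known to admit stepsizes that scale as $(1-\sigma)^2$
\cite{XinKhan20}.

\section{Conclusion}
\label{sec-7}
We gave an elementary proof that CFL-SAGA converges linearly. The bias
caused by silent users is bounded by the consensus error, and the
decrease due to mixing pays for it. One descent inequality, the table
recursion and a Lipschitz bound then give a one-step contraction with
factor at most $1-\mu\alpha$, under a single explicit condition on the
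stepsize.

\appendices

\section{Preliminary Results}
We record three facts. First, $\Wb\bJ=\bJ\Wb=\bJ$ and
$\|\Wb-\bJ\|_2=\sigma$. Thus, for every $\bv$, the vector $\Wb\bv$ is
the orthogonal sum of $\bJ\bv$ and $\Wb\bv_\perp$, with
\begin{align}
(\Wb\bv)_\perp=\Wb\bv_\perp,\qquad
\|\Wb\bv_\perp\|\leq\sigma\|\bv_\perp\|.
\label{mix}
\end{align}

Second, (\ref{update-y}) shows that $\bJ(\by^k-\bg^k)$ does not depend
on $k$, and it vanishes at $k=0$. As
$\bJ\nabla F(\tilde{\bx}^*)=\one_N\otimes\nabla f(\bx^*)=\boldsymbol{0}$,
we get
\begin{align}
\bJ\by^k=\bJ\bg^k=\bJ\bh^k.
\label{track}
\end{align}

Third, for $k\geq1$, write (\ref{aggregate}) as
$\bg^k=\hat{\bg}^k-\be^k$, where
$\hat{\bg}_i^k\triangleq\sum_j\bg_{ij}^k$ and
$\be_i^k\triangleq\sum_{j\in\mathcal{N}_i^k}\bDelta_{ij}^k$. The last
sum has at most $P$ terms, each satisfying (\ref{silent}). Since
$(\Wb-\bI)\bx^k=(\Wb-\bI)\bz_\perp^k$, it follows that
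\begin{align}
\|\be^k\|\leq P\sqrt\rho\,\|(\Wb-\bI)\bx^k\|
\leq2P\sqrt\rho\,\|\bz_\perp^k\|.
\label{bias}
\end{align}

\section{Proving the First Inequality in (\ref{three})}
\begin{lemma}
\label{lemma-1}
Under the assumptions of Section \ref{sec-assumption}, inequality
(\ref{first}) holds for all $\alpha>0$ and $k\geq1$.
\end{lemma}
\begin{proof}
The variables $\bx^k$ and $\bphi_{ij,t}^{k-1}$ are determined before
the indices $t_{ij}^k$ are drawn. By (\ref{saga}), the conditional mean
of $\hat{\bg}^k$ given the earlier indices is $\nabla F(\bx^k)$. Drop
the superscript $k$ and set $\xi\triangleq\|\bz_\perp\|=\|\bx-\bJ\bx\|$.
Then
\begin{align}
\langle\bJ\bz,\by\rangle
&\overset{(a)}{=}\langle\bJ\bz,\nabla F(\bx)-\be\rangle\nonumber\\
&\overset{(b)}{\geq}\langle\bJ\bz,\nabla F(\bJ\bx)\rangle
-(L+2P\sqrt\rho)\,\xi\|\bz\|\nonumber\\
&\overset{(c)}{\geq}\mu(\|\bz\|^2-\xi^2)
-(L+2P\sqrt\rho)\,\xi\|\bz\|\nonumber\\
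&\overset{(d)}{\geq}\mu\|\bz\|^2-K\xi\|\bz\|,
\label{inner}
\end{align}
where $(a)$ uses (\ref{track}) and the conditional mean above, and
$(b)$ uses the Cauchy--Schwarz inequality, the Lipschitz continuity of
$\nabla f_i$ and (\ref{bias}). Step $(c)$ applies (\ref{strong}) to
$\langle\bJ\bz,\nabla F(\bJ\bx)\rangle
=N\E\{(\bar{\bx}-\bx^*)^T\nabla f(\bar{\bx})\}$ and uses
$\|\bJ\bz\|^2=\|\bz\|^2-\xi^2$. Step $(d)$ holds because
$\xi\leq\|\bz\|$ and $\mu+L+2P\sqrt\rho\leq K$.

By (\ref{update-x}), $\bz^{k+1}=\bJ\bz+\Wb\bz_\perp-\alpha\by$.
Expanding the square and inserting (\ref{mix}) and (\ref{inner}) yields
\begin{align}
\|\bz^{k+1}\|^2\leq{}&(1-2\mu\alpha)\|\bz\|^2+\alpha^2\|\by\|^2\nonumber\\
&+2\alpha\xi\big(K\|\bz\|+\sigma\|\by\|\big)-(1-\sigma^2)\xi^2.
\end{align}
Put $a\triangleq K\|\bz\|$ and $b\triangleq\|\by\|$. The second line is
a concave quadratic in $\xi$ whose maximum is
$\alpha^2(a+\sigma b)^2/(1-\sigma^2)$. Now (\ref{first}) follows from
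\[
(1-\sigma^2)b^2+(a+\sigma b)^2=a^2+2\sigma ab+b^2\leq(a+b)^2.\qedhere
\]
\end{proof}

\section{Proving the Second Inequality in (\ref{three})}
\begin{lemma}
\label{lemma-2}
Inequality (\ref{second}) holds for all $k\geq1$.
\end{lemma}
\begin{proof}
Given the earlier indices, $\bphi_{ij,t}^k$ is set to $\bx_i^k$ with
probability $1/S_{ij}$ and otherwise remains $\bphi_{ij,t}^{k-1}$.
Summing over $t$, $j$ and $i$ gives
$\E\{D^k\}\leq(1-\frac1S)\E\{D^{k-1}\}+P\|\bz^k\|^2$. Dividing by $2PS$
gives (\ref{second}).
\end{proof}

\section{Proving the Third Inequality in (\ref{three})}
\begin{lemma}
\label{lemma-3}
Under the assumptions of Section \ref{sec-assumption}, inequality
(\ref{third}) holds for all $k\geq1$.
\end{lemma}
\begin{proof}
Fix a user $u_{ij}$, and let $t=t_{ij}^k$ and
$\br_s\triangleq\nabla f_{ij,s}(\bphi_{ij,s}^{k-1})-\nabla f_{ij,s}(\bx^*)$.
From (\ref{saga}),
\begin{align}
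\bg_{ij}^k-\nabla f_{ij}(\bx^*)={}&S_{ij}\big(\nabla f_{ij,t}(\bx_i^k)
-\nabla f_{ij,t}(\bx^*)\big)\nonumber\\
&\textstyle-(S_{ij}-1)\br_t+\sum_{s\neq t}\br_s.\nonumber
\end{align}
The squares of the scalar coefficients add up to
$2S_{ij}^2-S_{ij}\leq2S^2$. By the Cauchy--Schwarz inequality and
Lipschitz continuity, the squared Euclidean norm of this vector is at
most
\[
\textstyle2S^2L^2\big(\|\bx_i^k-\bx^*\|_2^2
+\sum_s\|\bphi_{ij,s}^{k-1}-\bx^*\|_2^2\big).
\]
Each block of $\hat{\bg}^k-\nabla F(\tilde{\bx}^*)$ is a sum of at most
$P$ such vectors. With $m\triangleq\max\{\|\bz^k\|,\delta_k\}$, we
therefore have
\begin{align}
\|\hat{\bg}^k-\nabla F(\tilde{\bx}^*)\|^2
&\leq2PS^2L^2\big(P\|\bz^k\|^2+2PS\delta_k^2\big)\nonumber\\
&\leq6P^2S^3L^2m^2.\nonumber
\end{align}
Together with (\ref{bias}), this gives
$\|\bh^k\|\leq(\sqrt6\,PLS^{3/2}+2P\sqrt\rho)\,m\leq Km$.
\end{proof}

\end{document}
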